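# Optimal Decision Trees in Three Dimensions: Hardness Needs No Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Goodrich, Mirelli, Orletsky, and Salowe that it is NP-complete to decide whether red and blue points in $\mathbb{R}^3$ can be separated by a linear decision tree with at most $k$ nodes. The reduction is from ordinary VERTEX-COVER and writes down every point explicitly. It needs no planar graphs, polyhedral realizations, general-position arguments, or infinitesimals. A graph with $m\ge 2$ edges and minimum vertex cover size $\tau$ yields a point set whose optimal tree has exactly $\tau+2m-1$ internal nodes. It follows that, in every fixed dimension $d\ge3$, the problem is strongly NP-complete and has no polynomial-time approximation scheme unless P = NP.

## 1 Introduction

Suppose we are given a finite sample $S\subset\mathbb{R}^d$ in which every point is labeled red or blue. A *linear decision tree* routes a point from its root to a leaf by asking, at each internal node, on which side of a hyperplane the point lies. The tree *separates* $S$ if no leaf receives sample points of both colors. A natural goal in learning is to find a separating tree that is as small as possible.

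When $d$ is fixed and the hyperplanes must be perpendicular to coordinate axes, dynamic programming finds a smallest tree in polynomial time [8]. Goodrich, Mirelli, Orletsky, and Salowe [4] showed that with arbitrary hyperplanes the problem is NP-complete already for $d=3$. Our purpose is to give an elementary proof of their theorem.

### 1.1 Hardness from Polyhedra

The proof in [4] starts from vertex cover on the skeleton of a convex polyhedron. Das and Goodrich [3] proved that problem NP-complete by means of an efficient algorithm for realizing planar triangulations as convex polyhedra. (Their journal paper also treats decision trees.) The reduction in [4] then passes to the dual polyhedron and places coincident red-blue pairs on its edges, avoiding unwanted coplanarities. An infinitesimal displacement is invoked to make the two colors disjoint. We know of no other route to the theorem in the literature.

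Related hardness results concern different problems. Megiddo [9] proved that separating two planar point sets by $k$ lines is NP-complete, but there each line cuts the whole plane rather than one cell of a tree. Grigni, Mirelli, and Papadimitriou [5] proved inapproximability results for linear decision trees when the dimension is part of the input.

### 1.2 Hardness from Convexity

We represent each vertex of an arbitrary graph by a vertical line and each edge by two red points at a common height, one on the line of each endpoint. Alternating colors along one further line force the tree to spend a red leaf on every edge. That leaf has room for either of the edge's two points, but not for both. The points left over must be collected one vertical line at a time, and the lines used form a vertex cover. The lower bound uses only the convexity of the leaves' regions, and the upper bound uses three explicit kinds of tests.

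Two ingredients are borrowed. We keep like-colored points out of a common leaf by putting a point of the other color between them, following the connection between leaves and graph coloring in [5]. Forcing cuts with an alternating sequence of dummy points is also a known device; see, for example, [8].

## 2 Three Dimensions Suffice

As in [4], the *nodes* of a tree are its internal nodes, so a tree with $t$ nodes has $t+1$ leaves. Each node divides space into a closed halfspace and the complementary open halfspace. The points of space that reach a given leaf therefore form a convex set. The treatment of ties is immaterial, since a small translation moves any splitting plane off a finite sample without changing the split.

> DECISION-TREE. The input is an integer $k$ and a finite set $S\subset\mathbb{R}^3$ of points with rational coordinates, each colored either red or blue. Does some linear decision tree with at most $k$ nodes separate $S$?

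**Theorem 2.1** ([4]): DECISION-TREE *is NP-complete.*

**Proof:** We begin with membership in NP. A node that sends all of its sample points the same way can be bypassed, so we need only consider trees with fewer than $|S|$ nodes. Guess the shape of the tree and the leaf reached by each sample point. Check that there are at most $k$ nodes, that no leaf has both colors, and that the two sets leaving each node can be strictly separated by a plane. The last check is a linear program, and so takes polynomial time [7].

For hardness we reduce from VERTEX-COVER, which asks whether a graph has a set of at most $\ell$ vertices meeting every edge, and is NP-complete [6]. Let $G$ have vertices $1,\dots,n$ and edges $e_1,\dots,e_m$, where we may assume $m\ge2$.

*The points.* Write
$$P(u,z)=(u,\,u^2,\,z).$$
For $u=0,1,\dots,n$, call the vertical line $\{P(u,z):z\in\mathbb{R}\}$ *column* $u$, and call $z$ the *height*. For each $j=1,\dots,m$, put the following points in $S$:

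- a red *anchor* $P(0,j)$;
- a blue *spacer* $P(0,j+\frac12)$;
- two red *terminals* $P(u,j)$ and $P(v,j)$, where $e_j=\{u,v\}$.

Then, for every terminal $p$ and every red point $q$ in a different column, except the anchor at the height of $p$, add a blue *guard*
$$p+\frac{q-p}{m},$$
which lies strictly between $p$ and $q$. This gives $O(m^2)$ points, computable in polynomial time.

If $p$ and $q$ have heights $j$ and $i$, their guard has height $j+(i-j)/m$, where $|i-j|<m$. This is an integer only when $i=j$. Hence:

> $(*)$ Every point of $S$ has height at least 1, and each height is an integer or at least $1/m$ away from every integer. A blue point of integer height $j$ lies strictly between the two terminals of $e_j$.

In particular, no point is both red and blue, since a line meets a parabola at most twice.

We claim that $G$ has a vertex cover of size at most $\ell$ if and only if $S$ has a separating tree with at most $\ell+2m-1$ nodes.

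*From a cover to a tree.* Let $C$ be a vertex cover. We give a sequence of linear tests. Each test *removes* the remaining points that satisfy it, sending them to a leaf, and passes the others to the next test. Points that are never removed go to a final leaf.

First, for each $u\in C$, apply the test
$$y-2ux+u^2\le0.$$
On column $w$ the left side equals $(w-u)^2$. It is thus zero on column $u$ and positive on every other column. It is also positive at every guard, since a guard lies strictly between two different columns. So this test removes exactly the terminals in column $u$.

Next, process $j=1,\dots,m$ in order, maintaining the invariant that all points of height less than $j$ have been removed when step $j$ begins. Write $e_j=\{u,v\}$ with $v\in C$, so that $P(v,j)$ is already gone, and let
$$g(x,y)=(v-u)(y-ux).$$
On column $w$ we have $g=(v-u)\,w\,(w-u)$. Thus $g$ is zero on columns $0$ and $u$, and positive on column $v$. Also, $|g|<n^3$ on every column, and hence on all of $S$. Apply the test
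$$z+\frac{g(x,y)}{mn^3}\le j.$$
By $(*)$, the remaining points are of three kinds:

- The anchor $P(0,j)$ and, if still present, the terminal $P(u,j)$. These have $g=0$ and are removed.
- Guards strictly between $P(u,j)$ and $P(v,j)$. These have height $j$ and $g>0$, so they stay.
- Points of height at least $j+1/m$. These stay because $|g|<n^3$.

So the test removes only red points, and every point left at height less than $j+1$ is blue. If $j<m$, remove these with the test $z<j+1$, which restores the invariant. If $j=m$, only blue points remain, and they go to the final leaf. The resulting tree separates $S$ and has $|C|+2m-1$ nodes.

*From a tree to a cover.* Take any separating tree, with $t$ nodes. By convexity, two sample points cannot share a leaf if a point of the other color lies between them. The $2m$ anchors and spacers alternate in color along column 0, so they reach $2m$ distinct leaves. Call the other $t+1-2m$ leaves *free*, and set
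$$C=\{u:\text{ some terminal in column } u \text{ reaches a free leaf}\}.$$
Terminals in different columns have a guard between them, so each free leaf contributes at most one vertex to $C$. Hence $|C|\le t+1-2m$.

Now consider an edge $e_j$. Neither of its terminals can share a leaf with a spacer, which is blue, or with an anchor $P(0,i)$ for $i\ne j$, because a guard lies between them. So the only non-free leaf they can reach is that of $P(0,j)$. They cannot both reach it, since there is a guard between the two of them as well. One of them therefore reaches a free leaf, and $C$ meets $e_j$.

Thus $C$ is a vertex cover, and $t\le\ell+2m-1$ implies $|C|\le\ell$. This proves the claim and the theorem. □

## 3 Consequences of the Construction

Let $\tau$ be the size of a minimum vertex cover of $G$. The proof shows that the minimum number of nodes in a tree separating $S$ is exactly
$$\mathrm{OPT}=\tau+2m-1.$$
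The optimum is attained by a *decision list*, that is, a tree in which every node has a leaf as a child.

**Corollary 3.1:** *For every fixed $d\ge3$, the problem* DECISION-TREE *in $\mathbb{R}^d$ is strongly NP-complete. The same holds if the tree is required to be a decision list.*

**Proof:** Multiplying all coordinates by $2m$ makes them integers bounded by a polynomial in $n$ and $m$. For $d>3$, pad the points with zero coordinates. Our tests still form a separating list, and the lower bound, which uses only convexity, still applies to all trees. Membership in NP is proved as before, with a check on the shape of the tree in the case of lists. □

Because $G$ need not be planar, the reduction also transfers hardness of approximation. Alimonti and Kann [1] showed that minimum vertex cover is APX-complete on graphs of maximum degree 3. With the PCP theorem [2], this gives a constant $\delta>0$ such that, unless P = NP, no polynomial-time algorithm always finds a cover of size at most $(1+\delta)\tau$ in such graphs.

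**Corollary 3.2:** *Fix $d\ge3$. Unless* P = NP, *no polynomial-time algorithm always finds a separating tree in $\mathbb{R}^d$ whose number of nodes is at most $1+\delta/7$ times the minimum.*

**Proof:** If $G$ has maximum degree 3, then $m\le3\tau$, so $\mathrm{OPT}\le7\tau$. Given a separating tree with $t\le(1+\delta/7)\,\mathrm{OPT}$ nodes, we can compute the cover $C$ above by running the points of $S$ through the tree. Its size satisfies
$$|C|\le t+1-2m=\tau+(t-\mathrm{OPT})\le(1+\delta)\tau. \qquad\square$$

Our construction uses two coordinates to put the columns in convex position and a third to order the edges. It does not settle the case $d=2$.
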